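# STRONG REGRET IN BRADLEY–TERRY DUELING BANDITS: LADDERS AND THOMPSON SAMPLING

Claude

*Autonomous unpublished manuscript*

Each of $n$ arms has an unknown value, and arm $i$ wins a game against arm $k$ with probability $v_i/(v_i+v_k)$. Peköz, Ross and Zhang posed the problem of making the two best arms play each other as often as possible, and proposed Thompson sampling for it. Suppose that the three largest values are distinct, and let the horizon $T$ grow with the values fixed. Among uniformly good policies, the least expected number of other games is asymptotic to $C(v)\log T$. We determine $C(v)$ explicitly, up to universal factors, for every such $v$, and do the same for two standard forms of strong regret. The answer need not be linear in $n$. It is always at least of order $\log n$, and it has that order when successive values differ by a factor of at least two. The saving comes from letting weak arms play each other along a ladder. For the top-two problem we also prove that the regret of Thompson sampling with exact posterior samples, divided by $\log T$, converges almost surely to an explicit constant. This constant always exceeds $C(v)$ and is at least $(n-2)/\log(1+v_2/v_1)$, where $v_1>v_2$ are the two largest values. For independent exponential values, the ratio of the two constants is asymptotic in probability to $\log_2\log n$.

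**Keywords:** applied probability, dueling bandits, Bradley–Terry model, Thompson sampling

## 1. INTRODUCTION

In a dueling bandit problem a learner repeatedly arranges a game between two of $n$ arms and sees only who wins. We study the Bradley–Terry model, in which the arms have unknown values $v_1\ge\dots\ge v_n>0$, presented in an unknown order, and $i$ beats $k$ with probability $v_i/(v_i+v_k)$.

Peköz, Ross and Zhang [9] considered two criteria for this model. *Strong regret 1*, which they introduced, counts the games that are not between the two best arms. In *strong regret 2* the learner may declare an arm to be the best instead of arranging a game, and every stage other than a correct declaration is counted. They proposed Thompson sampling for both criteria, without a regret bound. This leaves two questions: how small can the regret be, and does Thompson sampling achieve it? We answer the first for both criteria and for the usual gap-weighted regret, and the second for strong regret 1.

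In Section 2 we show that, among uniformly good policies, the best possible regret is asymptotic to $C(v)\log T$, where $C(v)$ is the value of an optimization problem with infinitely many constraints. Section 3 contains the main result, which evaluates $C(v)$ up to universal factors. For strong regret 1, with $v_1>v_2>v_3$,

$$C(v)\asymp\sum_{j=3}^n\Big(\frac1{D_j}+\frac1{D_j^2}\Big),\qquad\text{where}\quad D_j=\sum_{h=2}^{j-1}\min\Big\{\log\frac{v_h}{v_{h+1}},\ \log\frac{ej}{D_j}\Big\}.$$

Thus $D_j$ is the distance from arm 2 to arm $j$ on the logarithmic scale, after long spacings have been shortened. When the ratios of values are bounded, this is the familiar sum of inverse squared gaps. Otherwise it can be much smaller. It has order $n/\log n$ when $v_j=1/j$, and order $\log n$ when $v_j=2^{-j}$.

To see why, note that a loss to a leader gives at most $\log2$ units of evidence that an arm is not itself a leader. A loss to a weak arm gives far more, provided that the opponent is known to be weak. That knowledge must be paid for by games higher up the ranking, and $D_j$ measures how much of it is worth buying.

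In Section 4 we show that, for strong regret 1, Thompson sampling spends almost all of its exploration on games against the best arm. We find its regret constant exactly. It exceeds $C(v)$ whenever $v_1>v_2>v_3$, by a factor that can be of order $n/\log n$ and that is unbounded even for $n=3$.

All of these results concern the coefficient of $\log T$ as $T\to\infty$ with $n$ and $v$ fixed. We do not give finite-horizon bounds. Section 4 assumes exact posterior samples, whereas [9] approximates them by a Markov chain.

Strong regret for dueling bandits was studied by Yue *et al.* [15]. Assuming only a Condorcet winner, Komiyama *et al.* [5] found the optimal coefficient of $\log T$. Each clearly inferior arm contributes at least a fixed amount to it. The bounds of Saha and Gaillard [11] and the recent binary-regret bounds of Wang and Ding [13] are also linear in $n$ for fixed gaps. So are the bounds of Saha and Gopalan [12] for winner and top-$k$ regret in the multinomial logit model. Our results show that policies designed for the Bradley–Terry model can do better by a factor of order $n/\log n$.

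The description of an optimal coefficient as the value of a program is due to Graves and Lai [3], following Lai and Robbins [7]. The rule in Section 2 is of the kind used in [1,3,8], and we claim no novelty for that method. We include a proof because our parameter set is not compact, which matters in Section 3. Hendrickx *et al.* [4] related Bradley–Terry estimation to electrical resistance, and our program is a nonlinear relative of that problem. Thompson sampling is asymptotically optimal for selecting several arms with independent Bernoulli rewards [6], but it can be far from optimal for linear bandits [8]. Tracking posterior error exponents along a sample path, as we do in Section 4, follows Russo [10].

For an application, consider a service that displays two items at a time and wants to show its two most popular ones. Our results say that it should check a poor item against other poor items, and should check a few of those against better ones.

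## 2. STRONG REGRET: THE OPTIMAL CONSTANT

Let $n\ge3$, $\theta_i=\log v_i$ and $\sigma(x)=1/(1+e^{-x})$. Whatever the past, $i$ beats $k$ with probability $p_{ik}=\sigma(\theta_i-\theta_k)$. In the analysis we number the arms in decreasing order of value. Each criterion has a number $m$ of *leaders* and a cost $\ell_{ik}$ for a game between $i$ and $k$.

- *Strong regret 1.* Here $m=2$, every stage is a game, $\ell_{12}=0$, and all other games cost 1.
- *Strong regret 2.* Here $m=1$ and every game costs 1. A stage may instead be a declaration, which gives no information. Declaring arm 1 costs 0, and declaring any other arm costs 1.
- *Weighted regret.* This is the same as strong regret 2, except that $\ell_{ik}=(\Delta_i+\Delta_k)/2$ and declaring $i$ costs $\Delta_i$, where $\Delta_i=p_{1i}-1/2$.

We consider only *admissible* $v$, meaning that the $m+1$ largest values are distinct. For $j>m$ put $\delta_j=\theta_m-\theta_j$. Let $R_T$ be the total cost of the first $T$ stages. A policy is *uniformly good* if $E[R_T]=o(T^\alpha)$ for every $\alpha>0$ and every admissible vector of values, in any order. The symbol $\asymp$ denotes equality up to universal positive factors.

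### 2.1. Designs

With $\mathrm{kl}$ denoting the Bernoulli relative entropy, let

$$K(x,y)=\mathrm{kl}(\sigma(x),\sigma(y))=\int_x^y(\sigma(s)-\sigma(x))\,ds=\int_x^y(y-s)\sigma'(s)\,ds.$$

LEMMA 2.1: *The function $K$ has the following properties.*

(a) *$K(x,y)\le(x-y)^2/8$.*

(b) *If $y\le x$, then $K(x,y)\le\sigma(x)(x-y)$ and $K(x,y)\le\log(1+e^{-y})$. If $y\ge x$, then $K(x,y)\le\sigma(-x)(y-x)$.*

(c) *If $u\le x$, then $K(x,y)\ge(\sigma(x)-\sigma(u))(u-y)$ for all $y$.*

(d) *If $y\le0\le x$, then $K(x,y)\ge\min(x,1)^2/11$.*

PROOF: Part (a) follows from $\sigma'\le1/4$. For $y\le x$ we have $K(x,y)=\int_y^x(\sigma(x)-\sigma(s))ds$, and the integrand is at most both $\sigma(x)$ and $\sigma(-s)$. For $y\ge x$ the integrand $\sigma(s)-\sigma(x)$ is at most $\sigma(-x)$. This gives (b). Part (c) is trivial if $y\ge u$, and otherwise follows by integrating only over $[y,u]$. For (d), use $K(x,y)\ge K(x,0)=\int_0^xs\sigma'(s)ds$ and $\sigma'(1)>2/11$. ■

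The alternatives that a policy must rule out are

$$\mathcal B=\{\lambda\in\mathbb R^n:\ \lambda_i=\theta_i\text{ for }i\le m,\ \ \max_{j>m}\lambda_j\ge\theta_m\}.$$

Write $K_{ik}(\lambda)=K(\theta_i-\theta_k,\lambda_i-\lambda_k)$. A *design* gives a mass $c_{ik}\ge0$ to each unordered pair. It is *feasible* if

$$\sum_{i<k}c_{ik}K_{ik}(\lambda)\ge1\qquad\text{for all }\lambda\in\mathcal B. \tag{2.1}$$

Let $C(v)$ be the infimum of $\sum_{i<k}\ell_{ik}c_{ik}$ over feasible designs. It is finite by Lemma 2.1(d).

### 2.2. Certify or Explore

Let $N_{ik}$ be the number of games so far between $i$ and $k$, and let $\hat p_{ik}$ be the fraction won by $i$, with $\hat p_{ii}=1/2$. For a set $A$ of $m$ arms, define

$$\mathcal B(A)=\{\lambda:\max_{j\notin A}\lambda_j\ge\min_{i\in A}\lambda_i\},\qquad I(c,p,A)=\inf_{\lambda\in\mathcal B(A)}\sum_{i<k}c_{ik}\,\mathrm{kl}(p_{ik},\sigma(\lambda_i-\lambda_k)).$$

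Let $\hat A$ consist of the $m$ arms with the largest sums $\sum_k\hat p_{ik}$. Let $\hat\ell$ be the costs computed as if $\hat A$ were the set of leaders and $\hat p$ the true probabilities. Put $P=\binom n2$ and $f(t)=\log t+(3P+2)\log\log t$.

*Certify or Explore Rule*

- Start with batch 1.
- At a stage $t$ when no batch is in progress, play or declare $\hat A$ if $I(N,\hat p,\hat A)>f(t)$. Otherwise start the next batch.
- Batch $b$ has three steps.
  - Let every pair play once.
  - Choose $c^b\in[0,b^{1/4}]^P$ to minimize $\sum\hat\ell_{ik}c_{ik}$ subject to $I(c,\hat p,\hat A)\ge1$. If this is impossible, take $c^b=0$.
  - Let each pair play $\lceil b\,c^b_{ik}\rceil$ more games.

LEMMA 2.2: *For admissible $v$, every uniformly good policy has $\liminf E[R_T]/\log T\ge C(v)$.*

LEMMA 2.3: *For admissible $v$, the rule has $\limsup E[R_T]/\log T\le C(v)$.*

These two lemmas are proved in the Appendix. Together they give the following.

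THEOREM 2.4: *For each of the three criteria, the rule is uniformly good and satisfies $E[R_T]\sim C(v)\log T$ for every admissible $v$. No uniformly good policy has a smaller coefficient at any admissible $v$.*

## 3. STRONG REGRET: LADDERS

Let $g_h=\theta_h-\theta_{h+1}$ be the *spacings*. For $j>m$, the *depth* $D_j$ is the solution in $(0,j]$ of

$$D_j=\sum_{h=m}^{j-1}\min\{g_h,x_j\},\qquad x_j=\log(ej/D_j). \tag{3.1}$$

As a function of $D_j$, the sum is continuous and nonincreasing. It tends to $\delta_j>0$ at 0 and is less than $j$ at $j$. So the solution exists and is unique, and $x_j\ge1$. Call an arm $j>m$ *near* if $\delta_j<1$, and *far* otherwise.

LEMMA 3.1: *The depths are nondecreasing in $j$, and*

$$\sum_{h=m}^{j-1}\min(g_h,1)\le D_j\le\min(\delta_j,j),\qquad D_j\ge\min\{\delta_j,\ 1+\tfrac12\log j\}.$$

*In particular, $D_j=\delta_j$ for near arms and $D_j\ge1$ for far arms.*

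PROOF: For a fixed trial value of the depth, the sum in (3.1) is nondecreasing in $j$. This gives monotonicity. The first two inequalities follow from (3.1) and $x_j\ge1$. If $D_j<\delta_j$, some spacing exceeds $x_j$. Then $D_j\ge x_j=1+\log j-\log D_j\ge2+\log j-D_j$, which gives the last inequality. ■

### 3.1. Compressing the Field

To bound $C(v)$ from below, we construct an alternative for each arm so that no pair is informative about many of them.

LEMMA 3.2: *In every feasible design, the pairs containing an arm $j>m$ have total mass at least $8/\delta_j^2$. Moreover,*

$$\sum_{i<k,\ k\text{ far}}c_{ik}\ \ge\ \frac1{11}\sum_{j\text{ far}}\frac1{D_j}. \tag{3.2}$$

PROOF: For the first claim, raise arm $j$ alone to $\theta_m$ and apply (2.1) and Lemma 2.1(a).

Call a spacing $g_h$ with $h\ge m$ *long* if $g_h>1$. Let $r(h)$ be the number of long spacings among $g_m,\dots,g_h$. For $h<j$ we have $r(h)<j$, and also $r(h)\le D_j$ by Lemma 3.1.

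For a far arm $j$, construct $\lambda^j\in\mathcal B$ in two steps. First replace each long spacing $g_h$ with $h<j$ by

$$\min\{g_h,\ 2\log(ej/r(h))\},$$

keeping the leaders and all other spacings fixed. Long spacings remain greater than 1. Arm $j$ now lies at some distance $d_j$ below arm $m$. Second, raise arm $j$ alone to $\theta_m$.

We first bound $d_j$. A spacing with $g_h\le x_j$ contributes at most $g_h$. One with $g_h>x_j$ is long and contributes at most $2x_j+2\log(D_j/r(h))$. The corresponding numbers $r(h)$ are distinct integers in $[1,D_j]$. Since $D^s/s!\le e^D$, we have $\sum_{1\le r\le D}\log(D/r)\le D$. Hence

$$d_j\le4D_j.$$

Now fix a pair $i<k$, and put $x=\theta_i-\theta_k$ and $y=\lambda_i^j-\lambda_k^j$. We apply Lemma 2.1(b) in three cases.

If $j=k$, then $-d_j\le y\le x$, so $K_{ik}(\lambda^j)\le d_j+\log2\le5D_j$.

If $j=i$, then $y=x+d_j$, so $K_{ik}(\lambda^j)\le d_j\le4D_j$.

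If $j\notin\{i,k\}$, then $K_{ik}(\lambda^j)=0$ unless a spacing $g_h$ with $i\le h<k$ was shortened. Suppose that one was. Let $r_0$ be the value of $r$ at the first long spacing between $i$ and $k$, which depends only on the pair. Put $u=r(h)-r_0$. There are $u$ long spacings between $i$ and $h$, so

$$x\ge y\ge2\log(ej/r(h))+u.$$

Since $r(h)\le r_0(1+u)$ and $(1+u)^2e^{-u}\le4/e$, we obtain

$$K_{ik}(\lambda^j)\le e^{-y}\le\frac{r_0^2}{4j^2}.$$

Every such $j$ has $j>r_0$ and $D_j\ge r_0$. These arms therefore contribute at most $(r_0/4)\sum_{j>r_0}j^{-2}\le1/4$ to $\sum_jK_{ik}(\lambda^j)/D_j$.

Combining the cases gives

$$\sum_{j\text{ far}}\frac{K_{ik}(\lambda^j)}{D_j}\le11.$$

In each case the term vanishes unless $k$ is far. Apply (2.1) to $\lambda^j$, divide by $D_j$, and sum over far $j$ to obtain (3.2). ■

### 3.2. The Ladder Design

Divide the arms $j>m$ into blocks $\{j\le n:J\le j<2J\}$, where $J=m+1,\ 2(m+1),\ 4(m+1),\dots$ and $J\le n$. Masses assigned by different blocks are added.

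*Ladder Design*

- If $D_J<10$, give mass $11/\min(\delta_j,1)^2$ to the pair $\{m,j\}$ for each $j$ in the block.
- If $D_J\ge10$, put $\mu=8/D_J$ and proceed as follows.
  - Let $k_0=m$, and let $k_l$ be the first arm with $\theta_{k_{l-1}}-\theta_{k_l}\ge1$. Keep the arms $k_0,\dots,k_L$ whose indices are at most $J$.
  - Give mass $4\mu e^{x_J}$ to each pair $\{k_{l-1},k_l\}$.
  - Give mass $5\mu$ to $\{k_L,j\}$ for each $j\ne k_L$ in the block.

For strong regret 1, this design never uses the best arm.

LEMMA 3.3: *The ladder design is feasible. Apart from the mass $11/\delta_j^2$ given to $\{m,j\}$ for each near arm $j$, its total mass is at most $640\sum_{j>m}1/D_j$.*

PROOF: Take $\lambda\in\mathcal B$ and an arm $j>m$ with $\lambda_j\ge\theta_m=\lambda_m$. Let $J$ be the first arm of its block. If $D_J<10$, then (2.1) follows from Lemma 2.1(d).

Suppose that $D_J\ge10$. Put

$$G_l=\theta_{k_{l-1}}-\theta_{k_l},\qquad z_l=\min(G_l,x_J)\ge1,\qquad S=\sum_{l=1}^Lz_l.$$

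The spacings that make up $G_l$, other than the last, sum to less than 1. So do the spacings between $k_L$ and $J$. Together with the subadditivity of $\min(\cdot,x_J)$, this gives

$$L\le S\le D_J\le2S+1.$$

Next,

$$\sigma(G_l)-\sigma(z_l/2)\ge\frac{z_l}2\sigma'(z_l)\ge\frac{e^{-z_l}}{2(1+e^{-1})^2}\ge\frac{e^{-x_J}}4.$$

By Lemma 2.1(c) with $u=z_l/2$, the pair $\{k_{l-1},k_l\}$ contributes at least

$$\mu\big(z_l/2-(\lambda_{k_{l-1}}-\lambda_{k_l})\big)$$

to (2.1). Since $\sigma(0)-\sigma(-1)>1/5$, the same lemma with $u=-1$ shows that $\{k_L,j\}$ contributes at least $\mu(-1-(\lambda_{k_L}-\lambda_j))$. If $j=k_L$, this expression is negative and may still be included in a lower bound. The differences telescope, so the total is at least

$$\mu\big(S/2-1-(\lambda_m-\lambda_j)\big)\ge\frac8{D_J}\cdot\frac{D_J-5}4\ge1.$$

Thus the design is feasible.

A block with $D_J\ge10$ uses mass at most $4\mu e^{x_J}L+5\mu J\le(32e+40)J/D_J$. In a block with $D_J<10$, the far arms use mass at most $11J\le110J/D_J$. The depths are nondecreasing, so for every block but the first,

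$$\frac J{D_J}\le2\sum_{J/2\le j<J}\frac1{D_j}.$$

For the first block, $J/D_J\le3/D_{m+1}$. Hence $\sum_JJ/D_J\le5\sum_j1/D_j$, and the bound follows. ■

THEOREM 3.4: *For every $n\ge3$ and every admissible $v$,*

$$C(v)\asymp\sum_{j>m}\Big(\frac1{D_j}+\frac1{D_j^2}\Big)\qquad\text{for strong regrets 1 and 2,}$$

$$C(v)\asymp\sum_{j>m}\frac1{D_j}\qquad\text{for weighted regret.}$$

PROOF: For strong regrets 1 and 2, every pair containing an arm $j>m$ costs 1. The summand has order $\delta_j^{-2}$ for a near arm and order $1/D_j$ for a far arm. So Lemma 3.2 gives the lower bound and Lemma 3.3 gives the upper bound.

For weighted regret, $\Delta_j\asymp\min(\delta_j,1)$, and the cost of a design is $\frac12\sum_j\Delta_j\sum_{k\ne j}c_{jk}$. By the first claim of Lemma 3.2, this is at least a constant times $\sum_{j\text{ near}}1/\delta_j$. A pair containing a far arm costs at least $1/10$, so (3.2) supplies the far terms. In the ladder design, the pair $\{1,j\}$ for a near arm contributes $O(1/\delta_j)$ to the cost, and all other pairs have $\ell_{ik}\le1$. ■

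COROLLARY 3.5: *For each of the three criteria and admissible $v$:*

(a) *$C(v)$ is at least a universal constant times $\log n$.*

(b) *If $v_j\ge2v_{j+1}$ for all $j\ge m$, then $C(v)\asymp\log n$.*

(c) *If $v_j=1/j$, then $C(v)\asymp n/\log n$.*

(d) *If $v_{m+1}=\dots=v_n$ and $\delta_n\ge1$, then $C(v)\asymp n/\min(\delta_n,\log n)$.*

PROOF: Lemma 3.1 gives $D_j\le j$ in general, $D_j\ge(j-m)\log2$ in (b), and $D_j\asymp\log j$ in (c). In (d), $1\le D_j=\min(\delta_n,x_j)\le\min(\delta_n,\log(ej))$, and Lemma 3.1 gives a lower bound of the same order. Now apply Theorem 3.4. ■

Part (d) shows why long spacings must be shortened. However weak a field of equal arms is, it saves at most a factor of order $\log n$. A field spread over many levels can save a factor of order $n/\log n$.

## 4. STRONG REGRET 1: THOMPSON SAMPLING

In this section $m=2$ and $d=\theta_1-\theta_2>0$. The rule of [9] gives the values independent exponential priors with mean 1. At each stage it draws $(V_1,\dots,V_n)$ from the posterior, and the two arms with the largest draws play. We fix the true values and suppose that the draws are exact. For $j\ge3$ define

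$$\kappa_j=\mathrm{kl}\Big(\frac{v_j}{v_1+v_j},\frac{v_2}{v_1+v_2}\Big)=K(d+\delta_j,d)=\int_0^{\delta_j}s\,\sigma'(d+s)\,ds,$$

and let $\Gamma(v)=\sum_{j\ge3}1/\kappa_j$.

### 4.1. Shifting the Posterior

Describe a draw by its errors $z_i=\log(V_i/V_1)-(\theta_i-\theta_1)$, so that $z_1=0$. The prior density of the variables $u_i=\log(V_i/V_1)$ is proportional to $\prod_ie^{u_i}/(\sum_ie^{u_i})^n$, whose logarithm is Lipschitz. The posterior $\Pi_t$ after $t$ games therefore has log density

$$\phi(z)-\sum_{i<k}N_{ik}\,\mathrm{kl}\big(\hat p_{ik},\sigma(\theta_i-\theta_k+z_i-z_k)\big)+\text{constant}, \tag{4.1}$$

where $\phi$ is a fixed Lipschitz function. The derivative of the kl term with respect to $w=z_i-z_k$ is $\sigma(\theta_i-\theta_k+w)-\hat p_{ik}$, which lies in $[-1,1]$.

We use two facts repeatedly. First, if a translation maps $Z$ into $Z'$ and raises the log density by at least $a$ throughout $Z$, then $\Pi_t(Z)\le e^{-a}\Pi_t(Z')$.

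The second is Lévy's extension of the Borel–Cantelli lemma [14, Theorem 12.15]. Almost surely, the number of events that occur in an adapted sequence is finite if their conditional probabilities have a finite sum, and otherwise it is asymptotic to the partial sums.

Call a pair *persistent* if it plays infinitely often. Almost surely, $\hat p_{ik}\to p_{ik}$ for every persistent pair. The lemmas below hold almost surely. The positive constants $\gamma$ and $B$ may depend on the sample path and on $\epsilon$.

LEMMA 4.1: *Fix $\epsilon>0$. For a nonempty proper set $U$ of arms, let $Z_U$ be the set on which $z_i-z_k\ge\epsilon/n$ for all $i\in U$ and $k\notin U$. For large $t$, lowering the arms of $U$ by $\epsilon/(2n)$ relative to the others raises the log density on $Z_U$ by at least $\gamma\sum N_{ik}-B$. Here the sum is over persistent pairs with exactly one arm in $U$. Consequently, for every persistent pair and large $t$,*

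$$\Pi_t(|z_i-z_k|>\epsilon)\le Be^{-\gamma N_{ik}}. \tag{4.2}$$

PROOF: Only pairs with exactly one arm in $U$ are affected. During the shift their differences $w$ remain at least $\epsilon/(2n)$. For a persistent pair, the derivative of the kl term on this range is eventually bounded below by a positive constant. The prior and the pairs that are not persistent change (4.1) by a bounded amount. This proves the first claim.

If $|z_i-z_k|>\epsilon$, the sorted coordinates have a gap of length at least $\epsilon/n$ between $z_i$ and $z_k$. So $z\in Z_U$ for some $U$ separating $i$ from $k$. Summing over $U$ gives (4.2). ■

LEMMA 4.2: *We have $z\to0$ in posterior probability, $R_t\to\infty$ and $R_t=o(t)$. The number $W_t$ of games without arm 1 satisfies $W_t=o(R_t)$.*

PROOF: We first show that the persistent pairs form a connected graph on the arms. Suppose not. Express $z$ through the differences $\xi$ within components and the offsets $\omega$ between components. By (4.2), $\xi\to0$ in posterior probability.

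The conditional law of $\omega$ given $\xi$ involves only the prior and the pairs that are not persistent. So it is eventually fixed, and it is obtained by normalizing a positive function whose logarithm is Lipschitz in $(\xi,\omega)$. Hence any fixed open set of offsets has conditional probability bounded below, uniformly for small $\xi$.

Choose offsets that put the top of one other component about $d/2$ below arm 1, and all remaining components far lower. For small $\xi$, the two largest draws then belong to different components. By Lévy's lemma, games between components occur infinitely often, which is a contradiction.

Connectedness gives $R_t\to\infty$ and, by (4.2), $z\to0$ in posterior probability. So the probability of choosing $\{1,2\}$ tends to 1, and $R_t=o(t)$. Applying (4.2) to this pair gives, for each $\epsilon>0$ and large $t$,

$$\Pi_t(|z_2|>\epsilon)\le Be^{-\gamma t}. \tag{4.3}$$

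Now consider a draw with $|z_2|\le d/4$ that leaves arm 1 out. Some $j\ge3$ has $V_j>V_1$. Thus $z_j>d$ and $\log(V_j/V_2)\ge3d/4$. The draw lies in a set $Z_U$ of Lemma 4.1, with $\epsilon=d$, $j\in U$ and $1\notin U$.

After the shift, $V_j$ still exceeds $V_2$, so the selected pair is still not $\{1,2\}$. Some persistent pair has exactly one arm in $U$, so the gain in log density tends to infinity. Summing over $U$,

$$\Pi_t(\text{arm 1 is left out})\le o(1)\,\Pi_t(\text{the pair is not }\{1,2\})+Be^{-\gamma t}.$$

Lévy's lemma now gives $W_t=o(R_t)$. ■

LEMMA 4.3: *For $j\ge3$, the probability $q_j(t)$ that game $t+1$ is $\{1,j\}$ satisfies*

$$\log q_j(t)=-\kappa_jN_{1j}(t)+o(R_t).$$

PROOF: Let $\Lambda(w)=K(d+\delta_j,d+\delta_j-w)$. This function is nonnegative, convex and 1-Lipschitz, with $\Lambda(0)=0$ and $\Lambda(\delta_j)=\kappa_j$.

Arm $j$ has played at most $W_t=o(R_t)$ games against arms other than 1. Also $N_{1j}|\hat p_{1j}-p_{1j}|=o(R_t)$, whether or not this pair is persistent. So moving $z_j$ alone by a fixed amount, from $w$ to $w'$, changes (4.1) by

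$$-N_{1j}\big(\Lambda(w')-\Lambda(w)\big)+o(R_t),$$

uniformly in $z$. Fix a small $\epsilon>0$.

The set $\{\max_i|z_i|\le\epsilon\}$ eventually has posterior probability at least $1/2$. Raising $z_j$ by $\delta_j+3\epsilon$ maps it to draws that select $\{1,j\}$. Therefore

$$q_j(t)\ge\exp\{-(\kappa_j+4\epsilon)N_{1j}-o(R_t)\}.$$

Conversely, a draw that selects $\{1,j\}$ and has $|z_2|\le\epsilon$ must have $z_j\ge\delta_j-\epsilon$. By convexity, lowering $z_j$ by $\delta_j-\epsilon$ reduces $\Lambda$ by at least $\Lambda(\delta_j-\epsilon)\ge\kappa_j-\epsilon$. With (4.3), this gives

$$q_j(t)\le\exp\{-(\kappa_j-\epsilon)N_{1j}+o(R_t)\}+Be^{-\gamma t}.$$

Since $N_{1j}\le R_t=o(t)$ and $\epsilon$ is arbitrary, the lemma follows. ■

THEOREM 4.4: *Suppose that $v_1>v_2>v_3$. Under Thompson sampling with exact posterior draws, almost surely,*

$$\frac{N_{1j}(T)}{\log T}\to\frac1{\kappa_j}\quad(j\ge3),\qquad\frac{R_T}{\log T}\to\Gamma(v).$$

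*Consequently $\liminf E[R_T]/\log T\ge\Gamma(v)$. Moreover,*

$$\Gamma(v)>C(v)\qquad\text{and}\qquad\Gamma(v)\ge\frac{n-2}{\log(1+v_2/v_1)}.$$

PROOF: Let $M_t=\max_{j\ge3}\kappa_jN_{1j}(t)$. By Lemma 4.2, $R_t=O(M_t)$. The maximum can increase only through a game $\{1,j\}$ with $\kappa_jN_{1j}(t)\ge M_t-\kappa_j$. By Lemma 4.3, an increase therefore has conditional probability at most $e^{-(1-o(1))M_t}$.

Fix $\epsilon>0$. These probabilities are summable over the stages at which $M_t\ge(1+\epsilon)\log t$, so only finitely many increases occur at such stages. Hence $M_t\le(1+\epsilon)\log t+O(1)$. In particular, the error term in Lemma 4.3 is $o(\log t)$.

Suppose that $\kappa_jN_{1j}(t)\le(1-\epsilon)\log t$ for arbitrarily large $t$. At such times,

$$\sum_{t/2\le s<t}q_j(s)\ge t^{\epsilon-o(1)}.$$

This contradicts Lévy's lemma, because $N_{1j}(t)=O(\log t)$. Thus $N_{1j}(t)\sim\log t/\kappa_j$. The limit of $R_T/\log T$ follows from $W_t=o(R_t)$, and the bound on its expectation follows from Fatou's lemma.

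The design $c_{2j}=1/K(\delta_j,0)$, $j\ge3$, is feasible. Since $\sigma'$ decreases strictly on $[0,\infty)$, we have $\kappa_j<K(\delta_j,0)$, and so $\Gamma(v)>C(v)$. Finally, Lemma 2.1(b) gives $\kappa_j\le\log(1+e^{-d})$. ■

For $v_j=2^{-j}$, Theorem 4.4 and Corollary 3.5 show that Thompson sampling loses a factor of order $n/\log n$. For any $n$, the factor tends to infinity as $v_1$ increases with the other values fixed, because the depths do not involve $v_1$.

### 4.2. Values Drawn from the Prior

The loss remains unbounded when the values really do come from the prior.

THEOREM 4.5: *Let the values be independent exponential random variables with mean 1. For strong regret 1, as $n\to\infty$,*

$$\frac{C(v)\log\log n}{n}\to1\qquad\text{and}\qquad\frac{\Gamma(v)\log2}{n}\to1\qquad\text{in probability.}$$

PROOF: Put $L=\log\log n$. Both $v_1/\log n$ and $v_2/\log n$ tend to 1 in probability, and $v_2-v_3$ is exponential with mean $1/2$. Hence $d\to0$ in probability and $1/\delta_3=O_P(\log n)$.

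There are $O_P(n/\log n)$ arms with value above $L$. With probability tending to 1, all near arms have value above $\frac13\log n$, so there are $O_P(n^{2/3})$ of them. It follows that

$$\sum_{j\ge3,\ v_j>L}\min(\delta_j,1)^{-2}=O_P(n/\log n). \tag{4.4}$$

When $d\le1$, we have $\kappa_j\ge\frac12\sigma'(2)\min(\delta_j,1)^2$. Uniformly over arms with $v_j\le L$, we have $\kappa_j\to\int_0^\infty s\sigma'(s)ds=\log2$ in probability. With (4.4), this proves the claim about $\Gamma(v)$.

For the lower bound on $C(v)$, let $\lambda^j$ raise arm $j$ alone to $\theta_2$. For a pair $i<k$, Lemma 2.1(b) gives

$$\sum_{j\ge3}\frac{K_{ik}(\lambda^j)}{\delta_j}\le\sigma(\theta_i-\theta_k)+\sigma(\theta_k-\theta_i)=1,$$

and the sum is zero for the pair $\{1,2\}$. So $C(v)\ge\sum_{j\ge3}1/\delta_j$. All but $o_P(n)$ arms have value at least $1/L$, and for these $\delta_j\le(1+o_P(1))L$. Thus $C(v)\ge(1-o_P(1))n/L$.

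For the upper bound, give $\{2,j\}$ mass $11/\min(\delta_j,1)^2$ when $j\ge3$ and $v_j>L$. By (4.4), this costs $o_P(n/L)$.

With probability tending to 1, some arm $h$ has value in $[L^2,L^2+1]$. Then $\delta_h=L-2\log L+o_P(1)$. Put $\mu=1/(\delta_h-1-\log L)$, and add the masses

$$\frac{\mu}{\sigma(\delta_h)-\sigma(\delta_h-1)}\ \text{ on }\{2,h\},\qquad\frac{\mu}{\sigma(\log L)-\sigma(-\log L)}\ \text{ on }\{h,j\}\text{ when }v_j\le L.$$

Suppose that $v_j\le L$ and $\lambda_j\ge\lambda_2$. Apply Lemma 2.1(c) to these two pairs, with $u=\delta_h-1$ and $u=-\log L$ respectively. Together they contribute at least $\mu(\delta_h-1-\log L)=1$ to (2.1). So the design is feasible. The first mass is $O_P(\log n)$ and each of the others is $(1+o_P(1))/L$, which completes the proof. ■

## APPENDIX

PROOF OF LEMMA 2.2: Take an admissible $\lambda\in\mathcal B$ with $\max_{j>m}\lambda_j>\theta_m$. Such vectors are dense in $\mathcal B$. Let $F$ be the event that the action with zero cost under $\theta$ is taken in at least half of the first $T$ stages. This action has positive cost under $\lambda$. So uniform goodness gives $\mathbb P_\theta(F)\to1$ and $\mathbb P_\lambda(F)=o(T^{\alpha-1})$ for every $\alpha>0$. By the chain rule for relative entropy and data processing,

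$$\sum_{i<k}E_\theta[N_{ik}(T)]K_{ik}(\lambda)\ge\mathrm{kl}(\mathbb P_\theta(F),\mathbb P_\lambda(F))\ge(1-o(1))\log T.$$

When $m=2$, the free pair $\{1,2\}$ contributes nothing to the left side.

We may suppose that $\liminf E[R_T]/\log T$ is finite. Choose a subsequence attaining it along which $E[N_{ik}(T)]/\log T$ converges to some $c_{ik}$ for every pair of positive cost. Then $c$ satisfies (2.1) on a dense subset of $\mathcal B$, and by continuity on all of $\mathcal B$. Its cost is at most the lower limit. ■

PROOF OF LEMMA 2.3: Let $A^*=\{1,\dots,m\}$. Give each pair its own sequence of independent outcomes, and let $\hat p_{ik,s}$ be the frequency in the first $s$ of them. Constants in this proof may depend on $n$ and $v$.

*Stages outside batches.* Put $Z_{ik}=\max_{s\le t}s\,\mathrm{kl}(\hat p_{ik,s},p_{ik})$. These variables are independent. By [2, Theorem 1],

$$\mathbb P(Z_{ik}\ge x)\le2e\lceil x\log t\rceil e^{-x},\qquad x\ge2.$$

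With $\beta=1-1/\log t$, integration gives $E[e^{\beta Z_{ik}}]=O(\log^3t)$.

If $\hat A\ne A^*$, then $\theta\in\mathcal B(\hat A)$. A positive cost at a stage $t$ outside the batches therefore requires $\sum Z_{ik}>f(t)$. By Markov's inequality, this has probability

$$O\big((\log t)^{3P}e^{-\beta f(t)}\big)=O\big(1/(t\log^2t)\big).$$

So these stages have finite total expected cost.

*A comparison design.* Fix $\epsilon\in(0,1)$. We claim that some design $c^*$ has cost less than $C(v)+\epsilon$ and satisfies $I(c^*,p,A^*)>1$. Start with a feasible design of cost less than $C(v)+\epsilon$. Multiply it by $1+\gamma$ and add a little mass to every pair, with $\gamma>0$ and the added mass small enough to preserve this cost bound.

If $m=1$ we are done, because $\mathcal B(A^*)$ consists of the translates of $\mathcal B$.

If $m=2$, increase $c_{12}$, which costs nothing. Suppose that $I\le1$ however large $c_{12}$ is. Then along a sequence with $c_{12}\to\infty$ there are vectors $\lambda\in\mathcal B(A^*)$, with $\lambda_2=\theta_2$, for which the sum in (2.1) is at most $1+\gamma/2$. These vectors are bounded, because all masses are positive and $K(x,y)\to\infty$ as $|y|\to\infty$. A limit point has $\lambda_1=\theta_1$, so it lies in $\mathcal B$. But on $\mathcal B$ the sum is at least $1+\gamma$, a contradiction.

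*Estimation error.* Let $\tau$ be the least integer such that $|\hat p_{ik,s}-p_{ik}|\le s^{-1/3}$ for all pairs and all $s\ge\tau$. By Hoeffding's inequality, $\tau$ has finite moments of every order. After the first step of a batch $b\ge\tau$, all estimates remain within $b^{-1/3}$ of their true values.

For fixed $p\in(0,1)$, we have $|\log(q/(1-q))|=O(1+\mathrm{kl}(p,q))$ uniformly in $q\in(0,1)$. Hence, for $\hat p$ close to $p$,

$$|\mathrm{kl}(\hat p,q)-\mathrm{kl}(p,q)|=O\big(|\hat p-p|\,(1+\mathrm{kl}(p,q))\big).$$

It follows that there are deterministic $\eta_b=O(b^{-1/12})$ with the following property for large $b$. Whenever $c\in[0,b^{1/4}]^P$ and $\max|\hat p_{ik}-p_{ik}|\le b^{-1/3}$,

$$I(c,\hat p,A^*)\ge(1-\eta_b)I(c,p,A^*)-\eta_b, \tag{A.1}$$

and the same holds with $p$ and $\hat p$ interchanged.

*Cost of the batches.* Let $\tau'=\max(\tau,b_0)$, where $b_0$ is a sufficiently large constant depending on $v$ and $\epsilon$. For $b\ge\tau'$, three statements hold.

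- From the end of the first step of batch $b$ onward, $\hat A=A^*$.
- By (A.1), $c^*$ satisfies the constraints of batch $b$. Since $\hat\ell-\ell=O(b^{-1/3})$ and the masses are at most $b^{1/4}$, the true cost of $c^b$ is at most $C(v)+2\epsilon$.
- By applying (A.1) in both directions, $I(c^b,\hat p,A^*)\ge1-\epsilon$ for every later estimate $\hat p$.

The function $I$ is increasing, homogeneous and superadditive in its first argument. So at all stages after batch $b$,

$$I(N,\hat p,\hat A)\ge(1-\epsilon)\sum_{l=\tau'}^bl.$$

Let $b^*$ be the last batch begun by stage $T$. Then $(1-\epsilon)\sum_{l=\tau'}^{b^*-1}l\le f(T)$, and hence $b^*\le\tau'+O(\sqrt{f(T)})$.

The batches before $\tau'$ cost $O(\tau'^3)$ in total. Each later batch $l$ costs at most $l(C(v)+2\epsilon)+2P$. Therefore

$$E[R_T]\le\frac{C(v)+2\epsilon}{1-\epsilon}f(T)+O\big(\sqrt{f(T)}\big).$$

Divide by $\log T$, let $T\to\infty$, and then let $\epsilon\to0$. ■
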